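\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\U}{\mathcal{U}(N)}
\newcommand{\Cin}{C_{\mathrm{in}}}
\newcommand{\Cout}{C_{\mathrm{out}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Real}{Re}

\title{A short proof of the generalization bound for\\ unfolded exit wave reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exit wave reconstruction recovers a complex electron wave from the intensities recorded by a transmission electron microscope. Atwi and Berkels unfolded a proximal gradient method for this problem into a network with $L$ layers and bounded its generalization error by $\mathcal{O}(\sqrt{L})$. We give a short, elementary proof of their theorem. It consists of the eigenvalues of a $2\times2$ matrix, a recursion over the layers and a recursion over finite nets. It also lowers the leading constant and avoids the factor $\sqrt{K}$ that the original proof produces for $K$ images. The original statement needs one correction: its constants contain the maximum norm of the data where the Frobenius norm is required. We prove the corrected theorem for all parameters. In addition, we prove the theorem exactly as printed whenever $L\le2900$ or the output radius is at most $4\cdot10^4$, and show that the printed form is false without some restriction.
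\end{abstract}

\noindent\textbf{Keywords:} Phase retrieval; deep unfolding; generalization error; Rademacher complexity.

\section{Introduction}

A transmission electron microscope records only the intensity of an electron wave, and does so after the lenses have distorted it. The wave that leaves the specimen, called the \emph{exit wave}, therefore has to be computed from several images taken at different focus settings. Methods for this task include maximum likelihood estimation \cite{CoThOp96} and variational models \cite{DoBe19}.

Atwi and Berkels \cite{AtBe25} study a simplified model that amounts to phase retrieval. In the spirit of LISTA \cite{GrLe10}, they read $L$ proximal gradient steps as a neural network whose parameter is a unitary dictionary. Their main result \cite[Theorem~2]{AtBe25} bounds the generalization error of this network. Its proof passes through thirteen auxiliary results. It writes the nonlinearities as proximal mappings, by means of convex conjugates and Moreau's decomposition, and applies the calculus of cocoercive operators. It then invokes a derivation of Behboodi, Rauhut and Schnoor \cite{BeRaSc22}, which rests on the vector contraction inequality \cite{Ma16}, Dudley's inequality and an estimate for the entropy integral.

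We keep the plan of \cite{AtBe25,BeRaSc22}, namely to show that the network is Lipschitz in its parameters, but need none of these tools. The derivative of a gradient step is symmetric, so a single eigenvalue computation gives all the required Lipschitz constants. The $m$ scalar losses inherit the Lipschitz property, and their Rademacher average can be bounded directly by a geometric series. The ingredients have precedents. Hessian bounds for smoothed amplitude losses appear in the convergence analysis of phase retrieval algorithms, e.g., in \cite{Me22}. Long and Sedghi \cite{LoSe20} work with the scalar loss as a Lipschitz function of the weights, and Schnoor, Behboodi and Rauhut \cite{ScBeRa23} cover the parameter space of unfolded networks. Our recursion over nets is a form of classical chaining \cite{Du67}.

The proof occupies Sections~\ref{sec:prelim}--\ref{sec:bound}. Section~\ref{sec:norm} is not needed for it and deals with an incorrect norm in the constants of \cite{AtBe25}. For $N^2$ trainable parameters and $m$ samples, the resulting estimate scales as
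\[
\mathcal{L}(h)-\hat{\mathcal{L}}(h)\;\lesssim\;\sqrt{\frac{N^2}{m}}\,\sqrt{L}.
\]

\section{Forward Model and Unfolded Network}

\subsection{The Variational Problem}

Let $\A\in\mathbb{C}^{KN\times N}$ be the measurement matrix for $K$ images with $N$ pixels each. We identify $\mathbb{C}$ with $\mathbb{R}^2$. For $\delta>0$, the smoothed amplitude and its gradient are
\[
\varphi(u)=\sqrt{|u|^2+\delta^2}-\delta,\qquad \varphi'(u)=\frac{u}{\sqrt{|u|^2+\delta^2}},\qquad u\in\mathbb{C}.
\]
Both act entrywise on vectors and matrices. An exit wave $\psi\in\mathbb{C}^N$ produces the data $\g=\varphi(\A\psi)$. Given a dictionary $\Phi$ in the unitary group $\U$, one seeks $\psi=\Phi z$ by minimizing
\[
\frac{1}{2KN}\norm{\varphi(\A\Phi z)-\g}_2^2+\mathcal{R}(z).
\]
The regularizer $\mathcal{R}:\mathbb{C}^N\to\mathbb{R}\cup\{\infty\}$ is proper, convex, lower semicontinuous and minimal at $0$. For matrices, $\norm{\cdot}$ denotes the spectral norm, $\norm{\cdot}_F$ the Frobenius norm, $\norm{\cdot}_\infty$ the largest modulus of an entry and $\odot$ the entrywise product.

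\subsection{Unrolling and the Hypothesis Class}

The initial value $f^0_\Phi(\g)$ is a unit vector that does not depend on $\Phi$, cf.\ \cite[Remark~6]{AtBe25}. With step sizes $\tau_\ell>0$, the layers $\ell=0,\dots,L-1$ compute
\begin{equation}\label{eq:layer}
f_\Phi^{\ell+1}(\g)=\prox_{\tau_\ell\mathcal{R}}\Big(z-\frac{\tau_\ell}{KN}(\A\Phi)^*\big[(\varphi(\A\Phi z)-\g)\odot\varphi'(\A\Phi z)\big]\Big),\qquad z=f_\Phi^\ell(\g).
\end{equation}
Let $\sigma$ be the projection onto the Euclidean ball of radius $\Cout>0$ about $0$. The hypothesis class is
\[
\mathcal{H}_2^L=\{h_{\Psi,\Phi}:\Psi,\Phi\in\U\},\qquad h_{\Psi,\Phi}(\g)=\sigma\big(\Psi f_\Phi^L(\g)\big).
\]
The training pairs $(\psi_j,\g_j)$, $j=1,\dots,m$, are i.i.d.\ with $\norm{\psi_j}_2\le\Cin$. We set $\G=(\g_1\mid\dots\mid\g_m)\in\mathbb{R}^{KN\times m}$ and write $f_\Phi^\ell(\G)$ for the matrix with columns $f_\Phi^\ell(\g_j)$. The loss is $l(h,\psi,\g)=\norm{h(\g)-\psi}_2$. Its expectation is the risk $\mathcal{L}(h)$, and its sample mean is the empirical risk $\hat{\mathcal{L}}(h)$. With a vector $\varepsilon$ of $m$ independent uniform signs, the empirical Rademacher complexity is
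\[
\mathcal{R}_m(l\circ\mathcal{H}_2^L)=\frac1m\,\mathbb{E}_\varepsilon\sup_{h\in\mathcal{H}_2^L}\sum_{j=1}^m\varepsilon_j\,l(h,\psi_j,\g_j).
\]

\section{Preliminaries}\label{sec:prelim}

We quote two textbook results, both of which are also used in \cite{AtBe25}.
\begin{itemize}
\item The proximal mapping of a proper, convex, lower semicontinuous function is $1$-Lipschitz and fixes the minimizers of that function \cite[Propositions~12.28 and 12.29]{BaCo17}. In particular, $\prox_{\tau_\ell\mathcal{R}}$ and $\sigma$ are $1$-Lipschitz and fix $0$.
\item If $|l|\le c$ on a hypothesis class $\mathcal{H}$ and $\alpha\in(0,1)$, then by \cite[Theorem~26.5]{ShBe14}, with probability at least $1-\alpha$,
\begin{equation}\label{eq:textbook}
\mathcal{L}(h)-\hat{\mathcal{L}}(h)\le2\mathcal{R}_m(l\circ\mathcal{H})+4c\sqrt{2\log(4/\alpha)/m}\qquad\text{for all }h\in\mathcal{H}.
\end{equation}
\end{itemize}
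For bounded $V\subset\mathbb{R}^m$, let $W(V)=\mathbb{E}\sup_{v\in V}\langle\varepsilon,v\rangle$. We recall two further standard facts with their proofs.
\begin{itemize}
\item[(a)] If $V$ is finite and its points have norm at most $r$, then $W(V)\le r\sqrt{2\log|V|}$ \cite{Ma00}. Indeed, Jensen's inequality and $\cosh t\le e^{t^2/2}$ give $e^{\lambda W(V)}\le\sum_{v\in V}\mathbb{E}e^{\lambda\langle\varepsilon,v\rangle}\le|V|e^{\lambda^2r^2/2}$, and one optimizes over $\lambda>0$.
\item[(b)] For $\eta>0$, the set $\U$ contains an $\eta$-net for $\norm{\cdot}$ with at most $(1+2/\eta)^{2N^2}$ points, cf.\ \cite[Proposition~C.3]{FoRa13}. Indeed, take a maximal $\eta$-separated subset. The open balls of radius $\eta/2$ about its points are disjoint and lie in a ball of radius $1+\eta/2$, and one compares volumes in $\mathbb{C}^{N\times N}\cong\mathbb{R}^{2N^2}$.
\end{itemize}

\begin{lemma}\label{lem:nets}
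Let $r>0$ and $\Lambda_1,\Lambda_2\ge0$. Let $V$ be the range of a map $v:\U\times\U\to\mathbb{R}^m$ with $\norm{v}_2\le r$ and
\[
\norm{v(\Psi_1,\Phi_1)-v(\Psi_2,\Phi_2)}_2\le\Lambda_1\norm{\Psi_1-\Psi_2}+\Lambda_2\norm{\Phi_1-\Phi_2}.
\]
Then $W(V)\le\frac{16}{7}\,rN\sqrt{4+b_1+b_2}$, where $b_i=\log(1+8\Lambda_i/r)$.
\end{lemma}

\begin{proof}
By continuity of the bound, we may assume $\Lambda_1,\Lambda_2>0$. Put $r_k=8^{-k}r$ and $V_0=\{0\}$. For $k\ge1$, let $V_k\subset V$ be the image under $v$ of the product of the nets from (b) with $\eta=r_k/(2\Lambda_1)$ and $\eta=r_k/(2\Lambda_2)$. For all $k\ge0$, every point of $V$ is within $r_k$ of $V_k$. Since $1+4\Lambda_i/r_{k+1}\le4\cdot8^ke^{b_i}$,
\[
\log|V_{k+1}|\le2N^2(b_1+b_2+\log16+k\log64).
\]
Write each point of $V_{k+1}$ as a nearest point of $V_k$ plus a remainder. There are at most $|V_{k+1}|$ remainders, each of norm at most $r_k$, so (a) gives
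\[
W(V_{k+1})\le W(V_k)+2rN\,8^{-k}\sqrt{b_1+b_2+\log16+k\log64}.
\]
We sum over $k$, using $W(V_0)=0$ and $W(V)\le W(V_k)+\sqrt m\,r_k$. The weights $\frac78\,8^{-k}$, $k\ge0$, form a probability distribution with mean $\frac17$. Hence concavity of the square root yields
\[
W(V)\le\tfrac{16}{7}\,rN\sqrt{b_1+b_2+\log16+\tfrac17\log64}\le\tfrac{16}{7}\,rN\sqrt{4+b_1+b_2}.\qedhere
\]
\end{proof}

\section{Growth with the Depth}\label{sec:growth}

This section estimates the size of the iterates and their dependence on the dictionary. The step size condition is that of \cite{AtBe25}.

\begin{assumption}\label{ass}
For $\ell=0,\dots,L-1$, we have $s_\ell:=\frac{\tau_\ell}{KN}\norm{\A}^2\le1$.
\end{assumption}

Let $\gamma=1+\norm{\G}_\infty/\delta$ and $\rho_\ell=1+(\gamma-1)s_\ell\le\gamma$. For $X\in\mathbb{C}^{N\times m}$, define
\[
E_\ell(X)=\frac{\tau_\ell}{KN}\A^*\big[(\varphi(\A X)-\G)\odot\varphi'(\A X)\big].
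\]
This map vanishes at $0$ and does not involve the dictionary. With the proximal mapping applied to each column, layer \eqref{eq:layer} acts on the whole sample by
\begin{equation}\label{eq:conj}
Z\mapsto\prox_{\tau_\ell\mathcal{R}}\big(Z-\Phi^*E_\ell(\Phi Z)\big)=\prox_{\tau_\ell\mathcal{R}}\big(\Phi^*(\id-E_\ell)(\Phi Z)\big).
\end{equation}

\begin{lemma}\label{lem:step}
Under Assumption~\ref{ass}, $E_\ell$ is $\gamma s_\ell$-Lipschitz and $\id-E_\ell$ is $\rho_\ell$-Lipschitz in the Frobenius norm.
\end{lemma}

\begin{proof}
For an entry $g$ of $\G$ and $w=\sqrt{|u|^2+\delta^2}$, we have
\[
(\varphi(u)-g)\varphi'(u)=u-(\delta+g)\,u/w.
\]
The Jacobian of $u\mapsto u/w$ on $\mathbb{R}^2$ is $I/w-uu^\top/w^3$. Its eigenvalues $1/w$ and $\delta^2/w^3$ lie in $(0,1/\delta]$. The displayed map thus has a symmetric Jacobian with eigenvalues between $1$ and $-g/\delta$, and hence in $[1-\gamma,\gamma]$.

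By the chain rule, $E_\ell'(X)H=\frac{\tau_\ell}{KN}\A^*D(\A H)$, where $D$ acts on each entry by such a Jacobian. So $E_\ell'(X)$ is self-adjoint for the real inner product $\Real\operatorname{tr}(H_1^*H_2)$. As $1-\gamma\le0\le\gamma$, its spectrum lies in $[(1-\gamma)s_\ell,\gamma s_\ell]$. The spectrum of $\id-E_\ell'(X)$ then lies in $[1-\gamma s_\ell,\rho_\ell]\subset[-\rho_\ell,\rho_\ell]$. The mean value inequality gives both claims.
\end{proof}

The constants in the generalization bound are
\begin{equation}\label{eq:constants}
M_\ell=\sqrt m+\frac{\norm{\A}\,\norm{\G}_F}{KN}\sum_{k=0}^{\ell-1}\tau_k,\qquad
M_L'=\sum_{\ell=0}^{L-1}\gamma^{L-\ell}\,\frac{2\tau_\ell}{KN}\norm{\A}\,M_\ell.
\end{equation}

\begin{lemma}\label{lem:growth}
Under Assumption~\ref{ass}, for all $\Phi,\Phi_1,\Phi_2\in\U$ and $0\le\ell\le L$,
\[
\norm{f_\Phi^\ell(\G)}_F\le M_\ell\qquad\text{and}\qquad
\norm{f_{\Phi_1}^L(\G)-f_{\Phi_2}^L(\G)}_F\le\norm{\A}M_L'\,\norm{\Phi_1-\Phi_2}.
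\]
\end{lemma}

\begin{proof}
If $\G$ is replaced by $0$, then $\id-E_\ell$ is $1$-Lipschitz by Lemma~\ref{lem:step} and fixes $0$. Since $|\varphi'|\le1$, restoring $\G$ changes its values by at most $\frac{\tau_\ell}{KN}\norm{\A}\norm{\G}_F$. By \eqref{eq:conj}, the layer increases the norm by at most this amount. The first claim follows from $\norm{f_\Phi^0(\G)}_F=\sqrt m$.

Next, let $Z=f_{\Phi_1}^\ell(\G)$ and $d_\ell=\norm{Z-f_{\Phi_2}^\ell(\G)}_F$. By Lemma~\ref{lem:step} and $E_\ell(0)=0$, each term on the right of
\[
\Phi_1^*E_\ell(\Phi_1Z)-\Phi_2^*E_\ell(\Phi_2Z)=(\Phi_1-\Phi_2)^*E_\ell(\Phi_1Z)+\Phi_2^*\big(E_\ell(\Phi_1Z)-E_\ell(\Phi_2Z)\big)
\]
has norm at most $\gamma s_\ell\norm{Z}_F\norm{\Phi_1-\Phi_2}$. For a fixed dictionary, the layer \eqref{eq:conj} is $\rho_\ell$-Lipschitz. Changing first the dictionary and then the input, we get
\begin{equation}\label{eq:rec}
d_{\ell+1}\le\rho_\ell d_\ell+2\gamma s_\ell\norm{f_{\Phi_1}^\ell(\G)}_F\norm{\Phi_1-\Phi_2}.
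\end{equation}
Since $d_0=0$ and $\rho_\ell\le\gamma$, this gives $d_L\le\sum_{\ell<L}2\gamma^{L-\ell}s_\ell M_\ell\norm{\Phi_1-\Phi_2}$, which is the second claim.
\end{proof}

\section{Generalization Error Bound via the Scalar Losses}\label{sec:bound}

It remains to apply Lemma~\ref{lem:nets} to the vector of training losses.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\alpha\in(0,1)$. With probability at least $1-\alpha$, every $h\in\mathcal{H}_2^L$ satisfies
\begin{equation}\label{eq:gen}
\mathcal{L}(h)-\hat{\mathcal{L}}(h)\le2\mathcal{R}_m(l\circ\mathcal{H}_2^L)+4(\Cin+\Cout)\sqrt{\frac{2\log(4/\alpha)}{m}}.
\end{equation}
Moreover, for every sample,
\begin{equation}\label{eq:main}
\mathcal{R}_m(l\circ\mathcal{H}_2^L)\le\frac{16}{7}\,\frac{\Cout N}{\sqrt m}\left(\sqrt{\log\Big(e\Big(1+\frac{8M_L}{\sqrt m\,\Cout}\Big)\Big)}+\sqrt{\log\Big(e\Big(1+\frac{8\norm{\A}M_L'}{\sqrt m\,\Cout}\Big)\Big)}\right).
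\end{equation}
\end{theorem}

\begin{proof}
Inequality \eqref{eq:gen} is \eqref{eq:textbook} with $c=\Cin+\Cout$. For \eqref{eq:main}, let $V$ be the range of
\[
v(\Psi,\Phi)=\big(\norm{h_{\Psi,\Phi}(\g_j)-\psi_j}_2-\norm{\psi_j}_2\big)_{j=1}^m.
\]
Subtracting a fixed vector does not change $W$, so $\mathcal{R}_m(l\circ\mathcal{H}_2^L)=W(V)/m$. By the triangle inequality, each entry of $v$ has modulus at most $\Cout$. The triangle inequality, the Lipschitz property of $\sigma$ and Lemma~\ref{lem:growth} also give
\begin{align*}
\norm{v(\Psi_1,\Phi_1)-v(\Psi_2,\Phi_2)}_2&\le\norm{\Psi_1f_{\Phi_1}^L(\G)-\Psi_2f_{\Phi_2}^L(\G)}_F\\
&\le M_L\norm{\Psi_1-\Psi_2}+\norm{\A}M_L'\norm{\Phi_1-\Phi_2}.
\end{align*}
Now apply Lemma~\ref{lem:nets} with $r=\sqrt m\,\Cout$ and use
\begin{equation}\label{eq:roots}
\sqrt{4+b_1+b_2}\le\sqrt{1+b_1}+\sqrt{1+b_2}\qquad(b_1,b_2\ge0),
\end{equation}
which follows by squaring.
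\end{proof}

\begin{remark}
Since $0\le\varphi(u)\le|u|$, we have $\norm{\g_j}_2\le\norm{\A}\Cin$. Therefore
\[
M_L\le\sqrt m\,(1+L\Cin),\qquad \norm{\A}M_L'\le2\sqrt m\,L(1+L\Cin)\big(1+\norm{\A}\Cin/\delta\big)^L.
\]
For fixed $\Cin$, $\Cout$, $\norm{\A}/\delta$ and $\alpha$, the generalization error is thus $\mathcal{O}(N\sqrt{L/m})$. The proof in \cite{AtBe25} covers the matrices $\A\Phi$ instead of $\Phi$, which puts a factor $\sqrt K$ in front of the second root in \eqref{eq:main}. That factor is absent from the statement of \cite[Theorem~2]{AtBe25}, and Theorem~\ref{thm:main} confirms that it is not needed.
\end{remark}

\begin{remark}
The normalization of the initial value is inessential. For any initialization that depends on $\g$ but not on $\Phi$, such as a spectral one, the same proof applies with $\norm{f_\Phi^0(\G)}_F$ in place of $\sqrt m$ in \eqref{eq:constants}.
\end{remark}

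\section{The Norm in the Constants}\label{sec:norm}

Theorem~\ref{thm:main} differs from the printed form of \cite[Theorem~2]{AtBe25} in two places. There, \eqref{eq:main} has the factor $4$ instead of $\frac{16}{7}$, and \eqref{eq:constants} has $\norm{\G}_\infty$ instead of $\norm{\G}_F$. We call that version of \eqref{eq:main} the \emph{printed bound}. The maximum norm comes from the proof of \cite[Lemma~4]{AtBe25}, which estimates $\norm{\G\odot\varphi'(\cdot)}_F$ by $\norm{\G}_\infty$, although $|\varphi'|\le1$ only yields $\norm{\G}_F$. Thus, \eqref{eq:constants} gives the constants that the original argument supports.

Our smaller leading factor leaves enough room to recover the printed bound as well, unless both the depth and the output radius are very large.

\begin{proposition}\label{prop:printed}
Under Assumption~\ref{ass}, the printed bound holds if $L\le2900$ or $\Cout\le4\cdot10^4$.
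\end{proposition}

\begin{proof}
Write $C=\Cout$ and set
\[
Q=\sum_{\ell<L}\gamma^{L-\ell}s_\ell,\qquad \mu=\min\{L,Q\},\qquad c_1=\log(1+8/C),\qquad c_2=\log(1+16Q/C).
\]
With either norm in \eqref{eq:constants}, we have $M_L\ge\sqrt m$ and $\norm{\A}M_L'\ge2\sqrt m\,Q$. By \eqref{eq:roots}, it therefore suffices to bound $\mathcal{R}_m(l\circ\mathcal{H}_2^L)$ by $4CN\sqrt{(4+c_1+c_2)/m}$.

Let $P_\ell=\rho_0\cdots\rho_{\ell-1}$. Layer $\ell$ is $\rho_\ell$-Lipschitz and fixes $0$, so $\norm{f_\Phi^\ell(\G)}_F\le\sqrt m\,P_\ell$. Also,
\[
P_L=1+\sum_{\ell<L}(\rho_\ell-1)\rho_{\ell+1}\cdots\rho_{L-1}\le1+Q.
\]
Divide \eqref{eq:rec} by $P_{\ell+1}$ and sum over $\ell$. As $\gamma s_\ell/\rho_\ell\le\min\{1,\gamma s_\ell\}$, we obtain
\[
d_L\le2\sqrt m\,(1+Q)\mu\,\norm{\Phi_1-\Phi_2}\le2\sqrt m\,Q(1+\mu)\norm{\Phi_1-\Phi_2}.
\]
In the proof of Theorem~\ref{thm:main}, we can thus use Lemma~\ref{lem:nets} with $\Lambda_1=\sqrt m\,(1+Q)$ and $\Lambda_2=2\sqrt m\,Q(1+\mu)$. Then $b_1\le c_1+c_2$ and $b_2\le c_2+\log(1+\mu)$.

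If $L\le2900$, then $1+\mu\le e^8$. If $C\le4\cdot10^4$, then $1+\mu\le1+Q\le2500\,e^{c_2}$. In both cases, $\log(1+\mu)\le8+c_2$, and so $4+b_1+b_2\le3(4+c_1+c_2)$. The claim follows from $\frac{16}{7}\sqrt3<4$.
\end{proof}

Finally, we show that some restriction is necessary. The example places a copy of every subset of a finite set on the boundary of one convex set, an idea taken from Nasz\'odi and Taschuk \cite{NaTa10}.

\begin{proposition}\label{prop:false}
There are a network satisfying Assumption~\ref{ass}, with $K=1$ and $\Cin=\Cout$, and a distribution of exit waves for which the printed bound fails with probability tending to $1$ as $m\to\infty$.
\end{proposition}

\begin{proof}
Take $N=30$, $\A=I$, $\tau_\ell=N$, $\delta=2^L/\sqrt N$ and the initial value $\one/\sqrt N$, where $\one$ is the all-ones vector. The depth $L$ is chosen below. Let $\mathcal{J}$ be the family of the $n=\binom{30}{15}$ subsets of $\{1,\dots,30\}$ of size $15$, and let $\one_J$ be the indicator vector of $J$. Draw $\psi=\sqrt3\,\delta\one_J$ with $J$ uniform in $\mathcal{J}$. Then $\g=\delta\one_J$ and $\gamma=2$, and we take $\Cin=\Cout=C:=\norm{\psi}_2=\sqrt{3/2}\;2^L$. On a column with data $\delta\one_J$, the map $\id-E_\ell$ is
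\[
F_J(x)_i=\frac{(1+(\one_J)_i)\,x_i}{\sqrt{1+|x_i|^2/\delta^2}}.
\]

Assign distinct angles $\theta_S\in[0,\pi)$ to the subfamilies $S\subset\mathcal{J}$. Let $\Phi_S$ be the unitary matrix that fixes $\one$ and multiplies $\one^\perp$ by $e^{\mathrm{i}\theta_S}$. The vectors
\[
\Phi_S^*\one_J=\tfrac12\one+e^{-\mathrm{i}\theta_S}\big(\one_J-\tfrac12\one\big)
\]
are distinct for distinct pairs $(S,J)$. Let $\mathcal{K}$ be the convex cone generated by $\one$ and all $\Phi_S^*\one_J$ with $J\in S\subset\mathcal{J}$. It is finitely generated, hence closed, and does not depend on $L$. Let $\mathcal{R}$ be $0$ on $\mathcal{K}$ and $\infty$ elsewhere. By \eqref{eq:conj}, the vectors $x_\ell=\Phi_Sf_{\Phi_S}^\ell(\delta\one_J)$ start at $\one/\sqrt N$, and $x_{\ell+1}$ is the projection of $F_J(x_\ell)$ onto $\Phi_S\mathcal{K}$. We determine the loss $\norm{\sigma(x_L)-\psi}_2$ of $h_{\Phi_S,\Phi_S}$ as $L\to\infty$.

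\emph{Case $J\in S$.} The cone generated by $\one$ and $\one_J$ lies in $\Phi_S\mathcal{K}$ and is invariant under $F_J$, so the projection has no effect. Outside $J$, the entries of $x_\ell$ stay in $[0,1]$. On $J$, their common value $p_\ell$ satisfies $p_0^{-2}=N$ and $p_{\ell+1}^{-2}=(p_\ell^{-2}+\delta^{-2})/4$. Hence $p_L^{-2}=(4-4^{-L})/(3\delta^2)$ and $x_L=\psi/2+o(C)$. The loss is $(\frac12+o(1))C$.

\emph{Case $J\notin S$.} Every generator $y$ of $\Phi_S\mathcal{K}$ satisfies $\Real\langle y,\one\rangle\ge\sqrt{15}\,\norm{y}_2$. Suppose that a nonzero combination $x=\sum\lambda_yy$ of generators, with all $\lambda_y>0$, is supported in $J$. Then
\[
\sqrt{15}\,\norm{x}_2\le\sqrt{15}\sum\lambda_y\norm{y}_2\le\Real\langle x,\one\rangle=\Real\langle x,\one_J\rangle\le\sqrt{15}\,\norm{x}_2.
\]
Equality throughout forces each $y$ in the sum to be a positive multiple of $\one_J$. So $y\ne\one$, and $y=\one_J$ by comparing norms. This means $\Phi_S^*\one_J=\Phi_{S'}^*\one_{J'}$ with $J'\in S'$, which contradicts $J\notin S$. Thus no unit vector of $\Phi_S\mathcal{K}$ is supported in $J$. By compactness, there is $\kappa<2$, independent of $L$, with
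\[
\norm{F_J(x)}_2^2\le\norm{x}_2^2+3\norm{x\odot\one_J}_2^2\le\kappa^2\norm{x}_2^2\qquad\text{for }x\in\Phi_S\mathcal{K}.
\]
Hence $\norm{x_L}_2\le\kappa^L=o(C)$, and the loss is $(1+o(1))C$.

Fix $L$ so large that, for all pairs $(S,J)$, the loss is at most $0.6\,C$ in the first case and at least $0.9\,C$ in the second. Let $m_J$ be the number of samples with support $J$, and let $\xi_J$ be the sum of their signs $\varepsilon_j$. With probability tending to $1$, we have $m_J\ge3m/(4n)$ for all $J$. From $\mathbb{E}\xi_J^2=m_J$, $\mathbb{E}\xi_J^4\le3m_J^2$ and H\"older's inequality, we then get $\mathbb{E}|\xi_J|\ge\sqrt{m_J/3}\ge\frac12\sqrt{m/n}$. Subtracting $0.75\,C$ from all losses and choosing $S=\{J:\xi_J<0\}$ yields
\[
\mathcal{R}_m(l\circ\mathcal{H}_2^L)\ge\frac{0.15\,C}{m}\sum_{J\in\mathcal{J}}\mathbb{E}|\xi_J|\ge0.075\,C\sqrt{\frac nm}>\frac{900\,C}{\sqrt m}.
\]
On the other hand, $\norm{\G}_\infty=\delta$ for all $m$. As $m\to\infty$, the two fractions inside the logarithms of the printed bound therefore tend to $8/C$ and $16(2^{L+1}-2)/C$, both less than $27$. For large $m$, its right-hand side is at most $240\sqrt{\log(28e)}\,C/\sqrt m<500\,C/\sqrt m$.
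\end{proof}

The example carries over to any unitary $\A$, in particular the normalized inverse Fourier matrix, if $\psi$ and $\Phi_S$ are replaced by $\A^*\psi$ and $\A^*\Phi_S$. It concerns only the explicit constants. The rate $\mathcal{O}(\sqrt L)$ found by Atwi and Berkels holds by Theorem~\ref{thm:main}.

\end{document}
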